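\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\RR{\mathbb{R}}
\def\MS{\mathcal{S}}
\def\MD{\mathcal{D}}
\def\MM{\mathcal{M}}
\def\MO{\mathcal{O}}
\def\MY{\mathcal{Y}}

\begin{document}

\title{Attraction to the Constraint Manifold: Short Proofs under Continuity or Nonsingularity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The ATACOM controller makes reinforcement learning safe by keeping a robot on a manifold built from its constraints and slack variables. Liu, Bou-Ammar, Peters, and Tateo used LaSalle's principle to show that this manifold is attracting, for a compact state space, $C^1$ constraints, and a Lipschitz closed loop, under rank, solvability, and nonsingularity conditions.
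We prove their theorem in a few lines, without those three conditions and with Lipschitz continuity weakened to continuity. The constraint residual satisfies $\dot c=-\lambda c$ wherever all slack variables are positive. Such points are dense, so the equation holds throughout the region considered, and integrating it gives attraction with the exact rate.
A second short argument covers discontinuous closed loops, provided the drift can be compensated and the region avoids an enlarged singular set. An example with two constraints shows that the original singular set does not suffice once continuity is dropped.
\end{abstract}

\begin{IEEEkeywords}
Safe Reinforcement Learning, Constraint Manifold, Slack Variables, Pseudoinverse
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{robot} that learns on hardware has to respect its constraints whichever action the learner tries. Acting on the TAngent Space of the COnstraint Manifold (ATACOM)~\cite{liu2021,liu2025} is a controller designed for this purpose. It replaces the inequalities $k(s)\le0$ by the equations $c=k(s)+\mu=0$, with slack variables $\mu\ge0$. The learner moves along the solution set, called the \textit{Constraint Manifold}, while a pseudoinverse feedback cancels the drift and pulls the state back to the manifold.

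The central guarantee for this controller is due to Liu, Bou-Ammar, Peters, and Tateo~\cite[Theorem~3]{liu2025}. It concerns a compact state space, $C^1$ constraints, and a Lipschitz closed loop. Under a rank condition and a solvability condition, the manifold attracts every sublevel set of $\|c\|$ that lies below a certain singular set. The obstacle is that the rank condition is imposed only on the manifold, so the matrix being pseudoinverted may lose rank elsewhere. The original proof deals with this through a Lyapunov function, a lemma based on the singular value decomposition, the singular set, and LaSalle's principle.

We replace these steps with one observation. Rank can be lost only where a slack variable vanishes, and every such point is a limit of points where none does. If the closed loop is continuous, an identity for it that holds at full rank therefore holds at the remaining points too. For a compact state space, $C^1$ constraints, and a nonempty manifold, we obtain the following results:
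\begin{enumerate}[wide,labelindent=0pt]
\item If the closed loop is continuous near the sublevel set, then $c(t)=e^{-\lambda t}c(0)$ there, where $\lambda$ is the feedback gain (Theorem~\ref{thm:main}). This contains the theorem of~\cite{liu2025} and needs none of its rank, solvability, or nonsingularity conditions.
\item With no regularity of the closed loop, attraction holds under the solvability condition if the sublevel set avoids an enlarged singular set (Theorem~\ref{thm:disc}). For one constraint, the enlarged set equals the original one.
\item With neither continuity nor the enlargement, attraction can fail for two constraints (Example~\ref{ex:counter}). The wording of~\cite[Theorem~3]{liu2025} is thus false if it is detached from its Lipschitz setting.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the model and the statement to be proved. The proof is in Section~\ref{sec:methods}. Section~\ref{sec:ext} treats discontinuous closed loops, and Section~\ref{sec:concl} compares the argument with the original one.

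\section{Related Work}
\label{sec:related}
ATACOM was introduced in~\cite{liu2021}, and its slack dynamics and attraction theorem come from~\cite{liu2025}. Guo et al.~\cite[Theorem~1]{guo2026} prove safety of a multi-agent version for trajectories that start on the manifold. They use the same Lyapunov function, together with an assumption that gives full row rank. Magliano et al.~\cite{magliano2026} modify the tangential term and build on the guarantees of~\cite{liu2025}.

At full row rank, exponential decay of the residual under a pseudoinverse feedback is classical. It underlies Branin's continuous Newton method~\cite{branin1972}, Tanabe's extension to underdetermined systems~\cite{tanabe1980}, and the constrained optimization flows of Yamashita~\cite{yamashita1980} and of Feppon, Allaire, and Dapogny~\cite{feppon2020}. Liu et al.\ themselves note that positive slack variables give full rank in the interior of the manifold, and they use full rank in their analysis of disturbances. What we add is the density step, which carries the classical identity across the points of lower rank. We are not aware of an earlier use of it for this theorem.

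Our argument for discontinuous closed loops adapts the compact-shell step in the textbook proof of Lyapunov's theorem~\cite[Theorem~4.1]{khalil2002}. It reads the feedback as a least-squares approximation to the desired constraint dynamics, a view found in~\cite{liu2025} and, for rank-deficient optimization flows, in~\cite{zhang2018}.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}

\paragraph{\textbf{Pseudoinverse}}
For a real matrix $X$, the vector $X^\dagger y$ is the shortest minimizer $w$ of the Euclidean norm $\|y-Xw\|$~\cite{penrose1956}. Thus $XX^\dagger$ is the orthogonal projection onto the range of $X$, and $XX^\dagger=I$ if $X$ has full row rank.

\paragraph{\textbf{System and Controller}}
We use the model of~\cite{liu2025}. The state $s\in\MS\subset\RR^S$ is subject to $K$ constraints $k(s)\le0$. The augmented state $x=(s,\mu)$ lies in $\MD=\MS\times[0,\infty)^K$ and evolves by
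\begin{equation}
\dot s=f(s)+G(s)u_s,\qquad \dot\mu=A(\mu)u_\mu,
\label{eq:system}
\end{equation}
where $A(\mu)=\operatorname{diag}(\alpha_1(\mu_1),\dots,\alpha_K(\mu_K))$. The maps $f$, $G$, and $\alpha_i$ are continuous, and $\alpha_i$ vanishes exactly at $0$.\footnote{In~\cite{liu2025} these maps are also locally Lipschitz, and $\alpha_i$ is increasing and is specified on an interval large enough to contain all slack values that occur. Our proofs use $\alpha_i$ only near the compact set $\Omega_\eta$ defined below.} The \textit{residual} and the \textit{Constraint Manifold} are
\[
c(x)=k(s)+\mu,\qquad \MM=\{x\in\MD:c(x)=0\}.
\]
The next three assumptions are Assumptions~1--3 of~\cite{liu2025}.

\begin{assumption}\label{asm:compact}
$\MS$ is compact, and the dynamics keep $s$ in $\MS$.
\end{assumption}
\begin{assumption}
$k$ is continuously differentiable.
\end{assumption}
\begin{assumption}\label{asm:nonempty}
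$\MM\neq\emptyset$.
\end{assumption}

Write $J_k$ and $J_c=[\,J_k\;\;I\,]$ for the Jacobians of $k$ and $c$, and put
\[
\psi=J_kf,\qquad J_u=[\,J_kG\;\;A\,].
\]
For a gain $\lambda>0$, a matrix $B_u(x)$ with $J_uB_u=0$, and a task feedback $u$, the ATACOM controller is
\begin{equation}
\begin{bmatrix}u_s\\u_\mu\end{bmatrix}=-J_u^\dagger(\psi+\lambda c)+B_uu.
\label{eq:controller}
\end{equation}
We write $\dot x=F(x)$ for the closed loop~\eqref{eq:system}--\eqref{eq:controller}. A \textit{trajectory} is a locally absolutely continuous curve $x:[0,\infty)\to\MD$ that satisfies the closed-loop equation almost everywhere. This includes classical solutions. Open sets are taken relative to $\MD$.

\paragraph{\textbf{Problem Statement}}
For $\eta>0$, let
\[
\Omega_\eta=\{x\in\MD:\tfrac12\|c(x)\|^2\le\eta\}.
\]
This set is compact, since it is closed, $\MS$ is compact, and $\mu=c-k(s)$ is bounded on it. The \textit{Singular Set} of~\cite{liu2025} is
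\[
\MY=\{x\in\MD:J_u^\intercal c=0,\ c\ne0,\ \mu=0\}.
\]
Theorem~3 of~\cite{liu2025} asserts that every trajectory starting in $\Omega_\eta$ approaches $\MM$, given Assumptions~\ref{asm:compact}--\ref{asm:nonempty} and three further conditions:
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item \textit{Rank.} At each point of $\MM$, the rows of $J_kG$ with $k_i(s)=0$ are linearly independent.
\item \textit{Solvability.} At each point of $\Omega_\eta$, the equation $\psi+J_uw=0$ has a solution $w=(u_s,u_\mu)$ with admissible $u_s$.
\item \textit{Nonsingularity.} $\eta<\inf_{\MY}\frac12\|c\|^2$, where $\inf\emptyset=\infty$.
\end{enumerate}
The theorem is set in the following regularity class:
\begin{enumerate}[label=(L),leftmargin=*]
\item $F$ is locally Lipschitz on an open set containing $\Omega_\eta$.
\end{enumerate}
Condition~(L) is not repeated in the wording of that theorem. However, the openings of Sections~IV and~IV-D of~\cite{liu2025} describe the result as one about a Lipschitz system and controller, and the form of LaSalle's principle applied to $F$ there requires~(L). We first prove the theorem in this setting. Section~\ref{sec:ext} then shows what holds without it.

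\section{Methods}
\label{sec:methods}
The whole proof is in the first subsection. The other two record what the same identity gives for stochastic policies and for disturbances.

\subsection{Attraction to the Constraint Manifold}
Insert~\eqref{eq:controller} into~\eqref{eq:system} and use $J_uB_u=0$. The derivative of the residual along the closed loop is
\begin{equation}
\dot c=J_cF=\psi-J_uJ_u^\dagger(\psi+\lambda c).
\label{eq:residual}
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:compact}--\ref{asm:nonempty} hold, and let $F$ be continuous on an open set $\MO\supset\Omega_\eta$. Then every trajectory starting in $\Omega_\eta$ satisfies
\begin{equation}
c(x(t))=e^{-\lambda t}\,c(x(0)),\qquad t\ge0.
\label{eq:decay}
\end{equation}
The sets $\Omega_\eta$ and $\MM$ are positively invariant, and $\operatorname{dist}(x(t),\MM)\to0$ as $t\to\infty$.
\end{theorem}

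\begin{proof}
Where all $\mu_i>0$, the block $A$ of $J_u$ is invertible. Hence $J_uJ_u^\dagger=I$, and~\eqref{eq:residual} becomes
\begin{equation}
J_cF=-\lambda c.
\label{eq:identity}
\end{equation}
Such points are dense in $\MO$, and both sides are continuous, so~\eqref{eq:identity} holds on all of $\MO$.

Integrating gives~\eqref{eq:decay} up to the first exit from $\MO$. At a finite exit time,~\eqref{eq:decay} would place the state in $\Omega_\eta\subset\MO$, so there is no exit. Thus~\eqref{eq:decay} holds for all $t$, and both sets are positively invariant. The trajectory stays in the compact set $\Omega_\eta$ and $c$ vanishes at all its limit points, so it approaches $\MM$.
\end{proof}

Since~(L) implies continuity, this proves~\cite[Theorem~3]{liu2025}. Conditions (H1)--(H3) were not used. As $\mu\ge0$, we also get a bound on each individual constraint, $k_i(s(t))\le e^{-\lambda t}c_i(x(0))$.

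\begin{remark}
Condition~(H1) remains useful for checking continuity. It gives $J_u$ full row rank on $\MM$, because the active rows are independent and each other row has its own nonzero entry in $A$. Full row rank persists on an open set, which by compactness contains $\Omega_\eta$ for small $\eta$. On that set $J_u^\dagger=J_u^\intercal(J_uJ_u^\intercal)^{-1}$ is continuous, so $F$ is continuous whenever $B_uu$ is.
\end{remark}

\subsection{Stochastic Policies}
A learning agent draws its actions at random, so $u$ becomes a discontinuous signal. In~\cite[Proposition~2]{liu2025} this case is handled with an invariance principle for switched systems. Here it follows directly, with no dwell-time condition.

\begin{proposition}\label{prop:policy}
Suppose the hypotheses of Theorem~\ref{thm:main} hold for one task feedback, for instance $u=0$. Then its conclusions hold for every trajectory starting in $\Omega_\eta$, under any action signal $u(t)$.
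\end{proposition}
\begin{proof}
The right-hand side of~\eqref{eq:residual} does not involve $u$, and it equals $-\lambda c$ on $\MO$ by~\eqref{eq:identity}. The integration step is unchanged.
\end{proof}

\subsection{Bounded Disturbances}
The identity also gives an explicit estimate of the kind studied in~\cite[Theorem~5]{liu2025}.

\begin{proposition}
Under the hypotheses of Proposition~\ref{prop:policy}, add to $\dot s$ a measurable disturbance $d(t)$ with $\|d(t)\|\le\omega$. Suppose that the operator norm of $J_k$ is at most $\eta_J$ on $\MS$, and that $b=\eta_J\omega/\lambda\le\sqrt{2\eta}$. Then every disturbed trajectory in $\MD$ that starts in $\Omega_\eta$ satisfies
\[
\|c(x(t))\|\le e^{-\lambda t}\|c(x(0))\|+(1-e^{-\lambda t})\,b.
\]
\end{proposition}
\begin{proof}
In $\MO$ we have $\dot c=-\lambda c+J_kd$, so variation of constants gives the bound up to the first exit from $\MO$. The bound is at most $\sqrt{2\eta}$, so again there is no exit.
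\end{proof}

\section{Extension to Discontinuous Closed Loops}
\label{sec:ext}
A pseudoinverse is discontinuous where the rank changes, and $F$ may inherit this discontinuity. We first show that (H1)--(H3) alone do not give attraction. We then prove attraction with no regularity of $F$, after one change to the singular set.

\begin{example}\label{ex:counter}
We adapt~\cite[Example~3]{liu2025} by adding a constraint that is never active. Take $\MS=[-2,2]$, $\alpha_i(\mu_i)=\mu_i$, $u=0$, and
\[
\dot s=(4-s^2)u_s,\quad u_s\in\RR,\qquad k(s)=(1-s^2,\ s-4).
\]
Assumptions~\ref{asm:compact}--\ref{asm:nonempty} hold, and
\[
J_u=\begin{bmatrix}-2s(4-s^2)&\mu_1&0\\4-s^2&0&\mu_2\end{bmatrix}.
\]
Only $k_1$ can vanish. It does so at $s=\pm1$, where its row of $J_kG$ is $\mp6$, so (H1) holds. Since $\psi=0$, (H2) holds with $w=0$. On $\MY$ we have $\mu=0$ and hence $\frac12\|c\|^2\ge\frac12(s-4)^2\ge2$, so (H3) holds with $\eta=1$.

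At $x^*=(s,\mu_1,\mu_2)=(0,0,4)$ we have $c=(1,0)$, so $x^*\in\Omega_1\setminus\MM$. The first row of $J_u$ vanishes there. Thus $c$ is orthogonal to the range of $J_u$, which gives $J_u^\dagger c=0$. The control~\eqref{eq:controller} is zero, and the constant trajectory $x^*$ never approaches $\MM$.

This agrees with Theorem~\ref{thm:main}. At $(0,\mu_1,4)$ with $\mu_1>0$ one finds $\dot\mu_1=-\lambda(1+\mu_1)$, so $F$ is discontinuous at $x^*$.
\end{example}

The set $\MY$ misses $x^*$ because it requires all slack variables to vanish together. We remove that requirement.

\begin{definition}
The \textsl{Enlarged Singular Set} is
\[
\MY^*=\{x\in\MD:J_u^\intercal c=0,\ c\ne0\}.
\]
\end{definition}

The proof in~\cite{liu2025} already uses its singular set in this sense, when it concludes that $J_u^\intercal c=0$ forces $c=0$ in $\Omega_\eta$.

\begin{theorem}\label{thm:disc}
Let Assumptions~\ref{asm:compact}--\ref{asm:nonempty} and (H2) hold, and let $\Omega_\eta\cap\MY^*=\emptyset$. Then, under any task feedback or action signal, $\Omega_\eta$ and $\MM$ are positively invariant, and every trajectory starting in $\Omega_\eta$ approaches $\MM$.
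\end{theorem}

\begin{proof}
By~\eqref{eq:residual}, $\dot c+\lambda c=(I-J_uJ_u^\dagger)(\psi+\lambda c)$ is a least-squares residual. Hence, at almost every time with $c\ne0$, the Cauchy--Schwarz inequality gives
\[
\frac{d}{dt}\|c\|\le g(x):=\min_w\|\psi+\lambda c+J_uw\|-\lambda\|c\|.
\]
On $\Omega_\eta\setminus\MM$, the vector $\psi$ lies in the range of $J_u$, so the minimum is the distance from $\lambda c$ to that range. Since $c$ is not orthogonal to the range, $g<0$ there. Moreover, $g$ is upper semicontinuous, being an infimum of continuous functions of $x$.

Put $R=\sqrt{2\eta}$ and fix $\varepsilon\in(0,R)$. The sets
\[
\{x\in\MD:\varepsilon\le\|c\|\le R+\delta,\ g\ge-\delta\},\qquad\delta>0,
\]
are compact and nested, with empty intersection, so one of them is empty. For that $\delta$, the norm $\|c\|$ decreases at rate at least $\delta$ while it lies in $[\varepsilon,R+\delta]$, and so it cannot rise through any part of this interval. A trajectory starting in $\Omega_\eta$ therefore satisfies
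\[
\|c(x(t))\|\le\max\{\varepsilon,\ \|c(x(0))\|-\delta t\}.
\]
As $\varepsilon$ is arbitrary, $\|c(x(t))\|\le\|c(x(0))\|$ and $c(x(t))\to0$. The first fact gives both invariance claims. The second gives attraction, by compactness of $\Omega_\eta$.
\end{proof}

\begin{remark}
If $K=1$, then $J_u^\intercal c=0$ and $c\neq0$ force $J_u=0$, hence $\mu=0$. So $\MY^*=\MY$, and for a single constraint Theorem~\ref{thm:disc} proves~\cite[Theorem~3]{liu2025} as worded, even without~(L).
\end{remark}

\section{Discussions and Conclusions}
\label{sec:concl}

\subsection{Connections to the Original Proof}
Both proofs start from~\eqref{eq:residual}. The original one uses (H2) to reduce it to the scalar inequality $\dot V=-\lambda c^\intercal J_uJ_u^\dagger c\le0$ for $V=\frac12\|c\|^2$. It must then identify the set where $\dot V=0$, which takes the matrix lemma and the singular set. Finally it checks that this set is invariant and applies LaSalle's principle.

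The proof of Theorem~\ref{thm:main} keeps the vector equation. The regularity that LaSalle's principle asks for already forces this equation to be $\dot c=-\lambda c$, which can simply be solved. The only property of the pseudoinverse needed is that it is a right inverse at full row rank.

\subsection{Limitations}
Like the proof in~\cite{liu2025}, ours concern continuous time and apply~\eqref{eq:controller} without saturation. They do not show that its output respects actuator limits. They also describe trajectories without constructing them. The estimates hold on any interval on which a solution exists in $\MD$, so they exclude escape to infinity in finite time, but existence for a discontinuous $F$ is a separate question. Theorem~\ref{thm:disc} gives no explicit rate.

\subsection{Conclusions}
Under Assumptions~\ref{asm:compact}--\ref{asm:nonempty} and continuity of the closed loop, the ATACOM attraction theorem follows from the density of positive slack values, and the residual decays exactly at the rate set by the gain. Without continuity, attraction still holds where the drift can be compensated, provided the sublevel set also avoids the singular points at which only some slack variables vanish.

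\end{document}
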